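\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb,10pt]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\sigma}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{A cavity recursion for the finite size corrections to disordered Ising models\\ on Random Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof, without replicas, of the formula of Lucibello \emph{et al.} that expresses the $1/N$ correction to the average free energy of a disordered Ising model on a random $c$-regular graph as a sum over loops. Like the original derivation, it presupposes a stable replica symmetric phase. We define this phase by two explicit assumptions: clustering of the cavity spins at every bond dilution, and decay of the interaction along a chain. For square integrable disorder we prove both assumptions when $(c-1)^2\,\E\tanh^2\beta J<1$, and at any positive temperature for bounded couplings in sufficiently strong fields.
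\end{abstract}

\maketitle

\section{Introduction}

A large random regular graph (RRG) looks like a tree around almost all its vertices. For this reason the cavity method \cite{MP} predicts that a disordered spin system on such a graph has, in its replica symmetric phase, the Bethe free energy density $f_0$. A graph with $N$ vertices also contains, on average, a bounded number of loops of each length, and these become visible at order $1/N$.

Lucibello, Morone, Parisi, Ricci-Tersenghi and Rizzo \cite{LMPRR}, following a study of Erd\H{o}s--R\'enyi graphs \cite{Ferrari}, found that for connectivity $c$ the average free energy density in the replica symmetric phase is
\begin{equation}
f(N)=f_0+\frac{f_1}{N}+o\!\left(\frac1N\right),\qquad
f_1=\sum_{\ell=3}^{\infty}\frac{(c-1)^\ell}{2\ell}\,\Delta\phi_\ell,\qquad
\Delta\phi_\ell=\phi^c_\ell-\ell\phi .
\label{main}
\end{equation}
Here $\phi_\ell^c$ is the average free energy of a closed chain of $\ell$ spins in the cavity fields of the surrounding tree, and $\phi=\lim_\ell\phi^c_\ell/\ell$. They gave two derivations, both heuristic. The first expands the determinant of the Gaussian fluctuations around a replica saddle point and continues the result to zero replicas. The second computes the shift caused by one loop in a tree, and takes for granted that such shifts add up to the whole correction.

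Rigorous results on fluctuations of this order are available when the cavity fields are not random \cite{GT,CKRZZ,CWZ}, typically through moments of the partition function and small subgraph conditioning. We know of no earlier proof of Eq.~\eqref{main} for random cavity fields, such as those of a spin glass in a field.

Our proof rests on a normalization of the free energy that is unchanged when a leaf is removed. We switch the edges on at random and study the cost $A_L$ of joining two cavity vertices by a chain of $L$ edges. Removing the vertex at one end of the chain has two relevant outcomes: the chain becomes one edge longer or, with probability of order $1/N$, it closes into a loop. This gives a scalar linear recursion for $A_L$, whose iteration is the series \eqref{main}. No functional integral, determinant or transfer matrix is needed.

The ingredients have precedents. Compensating deleted edges by cavity fields is the interpolation of Franz, Leone and Toninelli \cite{FLT}. The cancellation of dangling edges underlies the expansions of Refs.~\cite{Harris,Mlayer} and the second derivation in Ref.~\cite{LMPRR}. The closest argument is that of Montanari and Rizzo \cite{MR}, who obtained the $1/N$ correction for the zero field spin glass on Erd\H{o}s--R\'enyi graphs from a heuristic linear recursion for the moments of a cavity correlation. We write the recursion for free energies instead. In this form it closes for arbitrary disorder, and its errors are easy to control.

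Section~\ref{sec:form} sets up the formalism and states the clustering and stability assumptions that replace the replica symmetric ansatz. Section~\ref{sec:fsc} proves Eq.~\eqref{main} under these assumptions. Section~\ref{sec:appl} gives an explicit region of high temperatures or strong fields in which they hold. Their verification in that region occupies Appendices~\ref{app:dec} and \ref{app:av}, which are not used elsewhere. We do not prove that they hold up to the de Almeida--Thouless line.

\section{Cavity formalism for random regular graphs}
\label{sec:form}

Fix $c\ge3$. All graphs are finite and simple, with degrees at most $c$. The Hamiltonian on $G=(V,E)$ is
\begin{equation}
\mathcal H=-\sum_{xy\in E}J_{xy}\s_x\s_y-\sum_{x\in V}H_x\s_x,\qquad \s_x=\pm1,
\end{equation}
where couplings and fields are independent copies of integrable variables $J$ and $H$. We set $\beta=1$; the general case follows on multiplying couplings, fields and free energies by $\beta$. Thus $f(N)=-N^{-1}\E\log Z$ on a uniform $c$-regular graph, with $cN$ even.

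Let $\hat u(J,h)=\tanh^{-1}(\tanh J\tanh h)$, and fix a law $P$ that solves the cavity equation
\begin{equation}
h\overset{d}{=}H+\sum_{i=1}^{c-1}\hat u(J_i,h_i),\qquad h,h_i\sim P,
\label{cav}
\end{equation}
with independent variables on the right. A \emph{bias} $u$ is an independent copy of $\hat u(J,h)$ with $h\sim P$. From now on, \emph{every vertex $x$ of every graph receives $c-\deg x$ biases in addition to $H_x$}. This changes nothing on a $c$-regular graph. On a loop of length $\ell$ it gives the closed chain of Ref.~\cite{LMPRR}, whose average free energy is $\phi^c_\ell$.

\subsection{Removing leaves}

Averaging over couplings, fields and biases, we define
\begin{gather}
\phi_s=-\E\log 2\cosh(H+u_1+\dots+u_c),\qquad
\phi=-\E\log\frac{2\cosh J\cosh h}{\cosh\hat u(J,h)},\\
F(G)=-\E\log Z_G-|V|\,\phi_s-|E|\,(\phi-\phi_s).
\end{gather}
On a $c$-regular graph the subtracted quantity is $Nf_0$, where $f_0=\phi_s+\frac c2(\phi-\phi_s)$ is the Bethe free energy. On a loop of length $\ell$ we have $F=\phi_\ell^c-\ell\phi=\Delta\phi_\ell$.

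\begin{lemma}\label{leaf}
$F$ is additive over connected components, is unchanged when a leaf is removed, and vanishes on forests. Deleting an edge changes $F$ by at most a constant.
\end{lemma}

\begin{proof}
Additivity is clear, and $F=0$ for a single vertex. By Eq.~\eqref{cav} the total field $h$ on a leaf has law $P$. Summing over its spin $\tau$ gives
\[
\sum_{\tau=\pm1}e^{h\tau+J\s\tau}=\frac{2\cosh J\cosh h}{\cosh\hat u(J,h)}\;e^{\hat u(J,h)\s}.
\]
The prefactor contributes $\phi$ to the average free energy, and the exponential is the bias that the neighbour must receive once the leaf is gone. Finally, deleting an edge replaces a coupling by two biases, which changes $\E\log Z$ by at most $3\E|J|$.
\end{proof}

In particular $\Delta\phi_\ell$ is bounded, so $\phi=\lim_\ell\phi^c_\ell/\ell$, as in Eq.~\eqref{main}.

\subsection{Diluting the graph}

Take a uniform graph on $N$ vertices in which the \emph{cavity vertices} $1,\dots,k$ have degree $d_x=c-1$ and all others have degree $d_x=c$, with $cN-k$ even. We use the following standard fact \cite{McKay}. For fixed $k$ and $N\to\infty$, this graph contains a given labelled graph $X$ with $n$ edges with probability
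\begin{equation}
(1+o(1))\,(cN)^{-n}\prod_{x\in X}d_x(d_x-1)\cdots(d_x-\deg_Xx+1).
\label{sub}
\end{equation}
Now retain each edge independently with probability $t\in[0,1]$, and call the resulting ensemble $\G(N,k)$. The function
\begin{equation}
\Psi_N(t)=\E F(G),\qquad G\sim\G(N,0),
\end{equation}
is a polynomial in $t$, with $\Psi_N(0)=0$ and $\Psi_N(1)=N[f(N)-f_0]$.

Lemma~\ref{leaf} already gives the series \eqref{main} term by term, at every temperature and for every solution $P$. We record this fact, although the main proof does not use it.

\begin{proposition}\label{term}
For each $\ell\ge3$, the coefficient of $t^\ell$ in $\Psi_N$ tends to $(c-1)^\ell\Delta\phi_\ell/(2\ell)$.
\end{proposition}

\begin{proof}
For a set of edges $S$ let $w(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}F(S')$. By inclusion--exclusion, $\Psi_N(t)=\E\sum_St^{|S|}w(S)$, the sum running over edge sets of the RRG. By Lemma~\ref{leaf}, $w(S)=0$ if $S$ is disconnected or has a leaf, and $w(S)=\Delta\phi_\ell$ if $S$ is a loop of length $\ell$. Every other $S$ with $\ell$ edges has more edges than vertices. By Eq.~\eqref{sub} the mean number of these sets is $O(1/N)$, while that of the loops tends to $(c-1)^\ell/(2\ell)$.
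\end{proof}

\subsection{The stable replica symmetric phase}

Summing the series at $t=1$ requires an assumption on the phase, since the series can diverge. We need two definitions.

The first measures the correlations among cavity spins. Let $G\sim\G(N,k)$, $1\le j\le k$ and $I\subseteq\{1,\dots,j\}$. Define a random probability $\mu_I$ on $\{\pm1\}^j$ as follows. The spins in $I$ have their joint Gibbs law in $G$, after one designated bias has been switched off at each vertex of $I$. Each remaining spin is replaced by an independent spin in a fresh field $h_i\sim P$. Put
\begin{equation}
D_j\psi=\sum_{I\subseteq\{1,\dots,j\}}(-1)^{j-|I|}\,\E\,\psi(\log\mu_I).
\label{D}
\end{equation}
Here $\psi:\mathbb R^{2^j}\to\mathbb R$ is a \emph{test function}: it is smooth, and each of its partial derivatives of positive order is bounded. We write $\|\psi\|_m$ for the largest supremum norm of those of orders $1,\dots,m$. In the Bethe approximation all the $D_j$ vanish.

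The second definition describes the attachment of a small graph. Let $T$ be a graph with $j$ \emph{legs}, that is, numbered half-edges that count towards the degrees. Let $\nu_T(\s)$ be its partition function when leg $i$ is an edge, with its own coupling, to an external spin fixed at $\s_i$. Then
\begin{equation}
\psi_T(v)=-\E\log\frac{\sum_\s e^{v(\s)}\,\nu_T(\s)}{\sum_\s e^{v(\s)+u_1\s_1+\dots+u_j\s_j}}
\label{psiT}
\end{equation}
is a test function, because its derivatives are averaged differences of cumulants of indicator functions. We write $\psi_L$ when $T$ is a chain of $L\ge2$ edges, of which the first and the last are legs.

We say that the model is in a \emph{stable replica symmetric phase} if, for some constants $K$ and $m$, the following two conditions hold.
\begin{itemize}
\item[(A)] \emph{Clustering.} For all fixed $k\ge j$ and every test function $\psi$, as $N\to\infty$ and uniformly in $t\in[0,1]$,
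\[
D_1\psi=o(1),\qquad N|D_2\psi|\le K\|\psi\|_m+o(1),\qquad D_j\psi=o(1/N)\quad\text{for }j\ge3 .
\]
\item[(B)] \emph{Stability.} $(c-1)^L\|\psi_L\|_m\to0$ as $L\to\infty$.
\end{itemize}

These are our counterparts of the two premises of the replica computation. In that language $D_j$ corresponds to a $j$-th moment of the deviation of the order parameter from its saddle point value. The Gaussian approximation takes it to be $O(N^{-j/2})$. Condition (A) keeps only these orders of magnitude, in weakened form, and prescribes the value of no coefficient. Condition (B) involves only a one-dimensional chain. It corresponds to the convergence of the expansion of the determinant in powers of the transfer matrix. Since the replica premises are not mathematical statements, we claim no formal equivalence with them. Note also that (A) is required of the diluted graphs, and not only at $t=1$.

\section{Finite size corrections}
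\label{sec:fsc}

\begin{theorem}\label{thm1}
Let $c\ge3$, let $J$ and $H$ be integrable, and let $P$ be a solution of Eq.~\eqref{cav} for which (A) and (B) hold. Then the series in Eq.~\eqref{main} converges, and
\[
\lim_{N\to\infty}N\,[f(N)-f_0]=\sum_{\ell=3}^\infty\frac{(c-1)^\ell}{2\ell}\,\Delta\phi_\ell .
\]
\end{theorem}

For $G\sim\G(N,k)$, let $G+T$ be the graph obtained by joining leg $i$ of $T$ to the cavity vertex $i$. For the chain of $L$ edges we set
\begin{equation}
A_L(N,k)=\E\,[F(G+\text{chain})-F(G)].
\end{equation}
In this Section all error terms refer to $N\to\infty$ at fixed $k$, $L$ and $T$, and are uniform in $t$. We first show that attaching a tree costs as much as attaching one chain for each pair of its legs.

\begin{lemma}\label{attach}
We have $A_L=D_2\psi_L$. Under (A),
\begin{equation}
\E\,[F(G+T)-F(G)]=F(T)+o(1),
\label{any}
\end{equation}
where $F(T)$ refers to $T$ without its legs. If $T$ is a tree, then
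\begin{equation}
\E\,[F(G+T)-F(G)]=\sum_{i<i'}A_{d(i,i')}(N,k)+o(1/N),
\label{tree}
\end{equation}
where $d(i,i')$ is the length of the path through $T$ from leg $i$ to leg $i'$, both legs included.
\end{lemma}

\begin{proof}
Let $T_I$ be $T$ with only the legs in $I$, and let $w_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\E F(G+T_{I'})$. Then $\E F(G+T)=\sum_Iw_I$ and $w_\emptyset=\E F(G)+F(T)$. We claim that
\begin{equation}
w_I=D_{|I|}\psi_{T_I}\qquad(I\neq\emptyset).
\label{wI}
\end{equation}
The cavity vertices are exchangeable, so it suffices to treat the case in which $I$ contains all the legs.

Given $I'\subseteq I$, let $G'$ be $G$ together with one new isolated vertex for each leg outside $I'$. Attach $T$ to $G'$, sending those legs to the new vertices. By Lemma~\ref{leaf}, $F(G')=F(G)$ and $F(G'+T)=F(G+T_{I'})$. In $G'$ the spins that receive the legs, each deprived of one bias, have law $\mu_{I'}$. Hence $-\E\log(Z_{G'+T}/Z_{G'})=\E\psi_T(\log\mu_{I'})$. The numbers of vertices and edges added to $G'$ do not depend on $I'$, so
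\[
\E F(G+T_{I'})=\E\,\psi_T(\log\mu_{I'})+\text{a term independent of }I'.
\]
The alternating sum over $I'$ gives Eq.~\eqref{wI}.

Equation~\eqref{any} now follows from (A). If $T$ is a tree, removing leaves gives $F(T)=0$, $w_{\{i\}}=0$ and $w_{\{i,i'\}}=A_{d(i,i')}$. For a chain this says that $A_L=D_2\psi_L$. The terms with $|I|\ge3$ are $o(1/N)$ by (A), which proves Eq.~\eqref{tree}.
\end{proof}

\begin{lemma}\label{rec}
Under (A), for $k\ge2$ and $L\ge2$,
\begin{equation}
A_L(N,k)=t(c-1)\,A_{L+1}(N-1,k+c-2)+\frac{t(c-1)^2}{cN}\,\Delta\phi_{L+1}+o(1/N).
\label{recursion}
\end{equation}
\end{lemma}

\begin{proof}
The chain joins the vertices $1$ and $2$, and $\xi=F(G+\text{chain})-F(G)$ is bounded by Lemma~\ref{leaf}. We condition on the neighbours of $1$ before dilution.

\emph{The chain grows.} With probability $1-O(1/N)$, none of the $c-1$ neighbours is a cavity vertex. Removing $1$ then leaves a sample of $\G(N-1,k+c-2)$. We recover $G$ from it by attaching a star, whose legs are the retained edges at $1$. We recover $G+\text{chain}$ by attaching the same star with one more arm, of length $L$, ending at $2$. Subtract the two instances of Eq.~\eqref{tree}. Only the pairs formed by the long arm and a retained edge survive, and their mean number is $t(c-1)$. Since $A_{L+1}=O(1/N)$, this case gives the first term of Eq.~\eqref{recursion}, up to $o(1/N)$.

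\emph{The chain closes.} By Eq.~\eqref{sub}, vertex $1$ is adjacent to a given cavity vertex $i$ with probability $(1+o(1))(c-1)^2/(cN)$. Outside an event of probability $O(N^{-2})$, the other neighbours of $1$ and $i$ are then distinct and are not cavity vertices. Removing $1$ and $i$ leaves a sample of $\G(N-2,k+2c-6)$, and we apply Eq.~\eqref{any} to the removed piece, with and without the chain. Both pieces are forests, unless $i=2$ and the edge between $1$ and $2$ is retained. In that case the piece with the chain is a loop of length $L+1$. The conditional mean of $\xi$ is therefore $t\Delta\phi_{L+1}+o(1)$ for $i=2$, and $o(1)$ for $i>2$. This gives the second term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Differentiating with respect to the retention probability of each edge gives
\[
\Psi_N'(t)=\frac{cN}{2}\,\E\,[F(G\cup e)-F(G\setminus e)],
\]
where $G\sim\G(N,0)$ and $e$ is a uniform edge of the undiluted graph. Removing a random endpoint of $e$ leaves a sample of $\G(N-1,c)$. The two graphs on the right arise from it by attaching a star, with or without the leg $e$. By Eq.~\eqref{tree},
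\[
\Psi_N'(t)=\frac{cN}{2}\,t(c-1)\,A_2(N-1,c)+o(1).
\]
Applying Eq.~\eqref{recursion} $L-2$ times, we obtain
\begin{equation}
\Psi_N'(t)=\frac12\sum_{\ell=3}^{L}t^{\ell-1}(c-1)^\ell\Delta\phi_\ell+\frac{cN}{2}\,[t(c-1)]^{L-1}A_L+o(1),
\end{equation}
where $A_L=A_L\big(N-L+1,\,c+(L-2)(c-2)\big)$. We integrate over $t\in[0,1]$ and bound $A_L=D_2\psi_L$ by (A):
\[
\limsup_{N\to\infty}\left|N[f(N)-f_0]-\sum_{\ell=3}^L\frac{(c-1)^\ell}{2\ell}\Delta\phi_\ell\right|
\le\frac{cK}{2L}\,(c-1)^{L-1}\|\psi_L\|_m .
\]
By (B) the right side tends to zero as $L\to\infty$. Hence the partial sums form a Cauchy sequence, and $N[f(N)-f_0]$ tends to their limit.
\end{proof}

\section{Application: high temperatures and strong fields}
\label{sec:appl}

Let $J_*\le\infty$ be the essential supremum of $|J|$, let $\Lambda=\{s\in\mathbb R:|s|\le(c-1)J_*\}$, and put
\begin{equation}
\vartheta(J,H)=\sup_{s\in\Lambda}|\partial_h\hat u(J,H+s)|,\qquad\text{where}\quad
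\partial_h\hat u(J,h)=\frac{\sinh2J}{\cosh2J+\cosh2h}.
\label{theta}
\end{equation}

\begin{theorem}\label{thm2}
Let $c\ge3$, let $J$ and $H$ be square integrable, and suppose that $(c-1)^2\,\E\vartheta^2<1$. Then Eq.~\eqref{cav} has a unique solution, and (A) and (B) hold with $m=4$. Hence Eq.~\eqref{main} holds with no further assumption.
\end{theorem}

The proof is in the Appendices. Since $\vartheta\le|\tanh J|$, the theorem covers every square integrable field when $(c-1)^2\,\E\tanh^2\beta J<1$, with $\beta$ restored. For bounded couplings, $\vartheta\to0$ as $|H|\to\infty$. The theorem then covers, at any fixed positive temperature, the fields $\lambda H$ with $\lambda$ large and $H\ne0$ almost surely.

The threshold cannot be raised in general. For the ferromagnet in zero field, with $P=\delta_0$, we have $\vartheta=\tanh J$ and $\Delta\phi_\ell=-\log(1+\tanh^\ell J)$. The series diverges at $(c-1)\vartheta=1$.

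For spin glasses we expect (A) and (B) to hold in a larger region, and for (B) this is easy to check in zero field. Let $J$ be symmetric and square integrable, $H=0$ and $P=\delta_0$. A chain then acts as a single symmetric coupling $\tilde J$, with $\tanh\tilde J=\prod_{i=1}^L\tanh J_i$ and $|\tilde J|\le|J_1|\prod_{i=2}^L|\tanh J_i|$. Expanding Eq.~\eqref{psiT} to second order in $\tilde J$ gives $\|\psi_L\|_m=O\big((\E\tanh^2J)^{L-1}\big)$. Thus (B) holds in the whole paramagnetic range $(c-1)\,\E\tanh^2J<1$.

\section{Conclusions}

Under the clustering and stability assumptions (A) and (B), the loop formula of Ref.~\cite{LMPRR} follows from the invariance of $F$ under the removal of leaves and from the recursion \eqref{recursion}. The factor $(c-1)^\ell$ counts the ways in which a chain can grow, and the factor $1/\ell$ comes from the integral over the dilution. Loops of length one and two, which have to be cancelled in the replica computation, never appear.

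The formula is unconditional in the region of Theorem~\ref{thm2}, and it holds term by term everywhere in the sense of Proposition~\ref{term}. Outside that region the summed formula remains conditional on the phase, as it is in Ref.~\cite{LMPRR}. This applies in particular to the spin glass in a field near its transition, which was simulated there.

\appendix

\section{Decoupling the cavity spins}
\label{app:dec}

We assume the hypotheses of Theorem~\ref{thm2}. Writing $h=H+s$ turns Eq.~\eqref{cav} into a fixed point equation for an integrable law on $\Lambda$. This map contracts the Wasserstein distance $W_1$ by the factor $(c-1)\E\vartheta<1$, so $P$ exists and is unique.

In this Appendix the graph $G$ is fixed. The constants $K$ and $\theta$ may increase from one estimate to the next, always with $(\E\vartheta^2)^{1/2}<\theta<1/(c-1)$. They depend only on the model and on the number $j$ of marked spins. Paths are self-avoiding, $|\gamma|$ is the number of edges of $\gamma$, and
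\[
W(x,y)=\sum_{\text{paths }\gamma:\,x\to y}\theta^{|\gamma|},\qquad W(x,x)=1.
\]
The non-backtracking walks from a vertex with at least $n$ edges have total weight at most $K\kappa^n$, where $\kappa=(c-1)\theta<1$.

We shall need the following bound, with a slightly larger $\theta$ on the right:
\begin{equation}
\sum_{\substack{\gamma\text{ from }x,\ \gamma'\text{ from }y\\ \text{sharing a vertex}}}\theta^{|\gamma|+|\gamma'|}\le K\,W(x,y).
\label{meet}
\end{equation}
To prove it, cut both paths at the first vertex of $\gamma$ that lies on $\gamma'$. The initial pieces form a path from $x$ to $y$ with one distinguished vertex, and the final pieces have bounded total weight. The choice of the distinguished vertex is absorbed by increasing $\theta$.

\subsection{Influence of one vertex}

We use the telescoping argument of Weitz \cite{Weitz}; see Ref.~\cite{HLPRW} for its use with random fields. Consider systems with couplings bounded by $J_*$, in which each spin $y$ is either frozen or has an external field $b_y$ with $|b_y-H_y|\le(c-\deg y)J_*$. There is no restriction if $J_*=\infty$. Let $h_x=\tanh^{-1}\langle\s_x\rangle$ be the effective field at $x$.

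Take two such systems that differ only in the couplings at $z$ and in the field at $z$. The latter may be arbitrary, or infinite. We claim that for every unfrozen $x\ne z$,
\begin{equation}
|h_x-h_x'|\le\sum_{\text{paths }x=x_0,\dots,x_n=z}\big(|J_{x_{n-1}z}|+|J'_{x_{n-1}z}|\big)\prod_{l=1}^{n-1}\vartheta(J_{x_{l-1}x_l},H_{x_l}).
\label{saw}
\end{equation}
Let $y_1,\dots,y_d$ be the neighbours of $x$. Flipping $\s_x$ in one coupling term at a time gives the identity
\[
h_x=b_x+\sum_{l=1}^d\hat u\big(J_{xy_l},h^{(l)}_{y_l}\big).
\]
Here $h^{(l)}$ is computed on $G-x$, with an additional field $J_{xy_p}$ on $y_p$ for $p<l$, and $-J_{xy_p}$ for $p>l$. These systems are again of the allowed kind.

If $y_l=z$, the $l$-th terms of the two systems differ by at most $|J_{xz}|+|J'_{xz}|$. If $y_l\neq z$ is frozen, they agree. Otherwise $h^{(l)}_{y_l}-H_{y_l}\in\Lambda$, so they differ by at most $\vartheta(J_{xy_l},H_{y_l})$ times the change in $h^{(l)}_{y_l}$. Induction on the number of vertices proves Eq.~\eqref{saw}.

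In our applications $J'$ equals $J$ or is resampled. The factors in each term of Eq.~\eqref{saw} are then independent, and Minkowski's inequality gives
\begin{equation}
\|h_x-h'_x\|_{L^2}\le K\,W(x,z).
\label{infl}
\end{equation}
The same bound holds when a disorder variable at $z=x$ is resampled, because $|h_x|\le|b_x|+\sum_l|J_{xy_l}|$.

\subsection{Making one spin independent}

Mark distinct vertices $1,\dots,j$ of degree less than $c$, and define $\mu_I$ as in Section~\ref{sec:form}. Here the fresh fields may have any integrable laws. Let $X_i$ be the effective field at $i$ when only the designated bias at $i$ is switched off, and let $P_i$ be its law. For $i\in I$ and $\psi\in C^2$ we claim that
\begin{equation}
\Big|\E\,\psi(\log\mu_I)-\E_{h_i\sim P_i}\,\psi(\log\mu_{I\setminus i})\Big|\le K\|\psi\|_2\sum_{i'\ne i}W(i,i').
\label{dec}
\end{equation}
The subscript means that the fresh field on spin $i$ has law $P_i$.

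Write $\mu_I$ as a product of conditional one-spin laws, starting with spin $i$. The logarithm of a one-spin law is a Lipschitz function of its field. The field of the first factor becomes $X_i$ if we restore the biases at the vertices of $I\setminus i$, one at a time. The other factors become those of $\mu_{I\setminus i}$ if we unfreeze $i$ and restore its bias. By Eq.~\eqref{infl}, up to an error of the size allowed in Eq.~\eqref{dec}, we may thus replace $\psi(\log\mu_I)$ by $\chi(X_i,Y)$. Here $Y$ is the vector of conditional fields of the spins of $I\setminus i$ under $\mu_{I\setminus i}$, and $\chi(h_i,Y)$ is $\psi(\log\mu_{I\setminus i})$ averaged over the other fresh fields. The second derivatives of $\chi$ are bounded by $K\|\psi\|_2$.

It remains to make $X=X_i$ independent of $Y$. We use the resampling argument of Chatterjee \cite{Chatterjee}. List the couplings, fields and biases as $\omega_1,\dots,\omega_n$, and take an independent copy of each. Let $Y^a$ be $Y$ with the first $a$ variables replaced by their copies, and let $\tilde X^a$ be $X$ with only $\omega_a$ replaced. Exchanging $\omega_a$ with its copy shows that
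\[
2\,\E[\chi(X,Y^{a-1})-\chi(X,Y^a)]
=\E[\chi(X,Y^{a-1})-\chi(X,Y^a)-\chi(\tilde X^a,Y^{a-1})+\chi(\tilde X^a,Y^a)].
\]
The right side is at most $K\|\psi\|_2\,\|X-\tilde X^a\|_{L^2}\|Y^{a-1}-Y^a\|_{L^2}$ in absolute value. Assign each variable to its vertex, or to one endpoint of its edge, so that each vertex has at most $c+1$ variables. Summing over $a$ and using Eq.~\eqref{infl}, we find
\[
|\E\chi(X,Y)-\E\chi(X,Y^n)|\le K\|\psi\|_2\sum_{i'\ne i}\sum_zW(i,z)W(i',z).
\]
Since $Y^n$ is independent of $X$, Eq.~\eqref{meet} gives Eq.~\eqref{dec}.

\subsection{The law of one cavity field}

For a vertex $x$ of degree less than $c$, the variable $s_x=X_x-H_x$ lies in $\Lambda$ and is independent of $H_x$. Fix $B\ge1$ such that $(B+2)\E\vartheta\le B\theta$, and define
\[
\epsilon_x(G)=\sup_g\big|\E g(s_x)-\E g(u_1+\dots+u_{c-1})\big|,
\]
where $g$ ranges over the $C^2$ functions with $|g'|\le1$ and $|g''|\le B$ on $\Lambda$.

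Mark the $d$ neighbours $y$ of $x$ in $G-x$, and let $\mu$ be their joint law with all their designated biases switched off. Then
\[
s_x=u_1+\dots+u_{c-1-d}+\frac12\log\frac{\sum_\s\mu(\s)\,e^{\sum_yJ_{xy}\s_y}}{\sum_\s\mu(\s)\,e^{-\sum_yJ_{xy}\s_y}} .
\]
Averaged over these biases and couplings, $g(s_x)$ is a function of $\log\mu$ whose first and second derivatives are bounded by $K$. Applying Eq.~\eqref{dec} $d$ times replaces the last term by $\sum_y\hat u(J_{xy},h_y)$, with independent $h_y\sim P_y$. The cost is $K\sum_{y\ne y'}W_{G-x}(y,y')$.

Next we replace each $P_y$ by $P$. The function to be averaged has the form $\tilde g(s)=\E g\big(s_0+\hat u(J,H+s)\big)$, where $s_0$ is the sum of the other $c-2$ terms. Equation~\eqref{theta} gives $|\partial_h^2\hat u|\le2|\partial_h\hat u|$ and $\vartheta\le1$. Therefore $|\tilde g'|\le\theta$ and $|\tilde g''|\le(B+2)\E\vartheta\le B\theta$ on $\Lambda$, and
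\[
\epsilon_x(G)\le\theta\sum_{y}\epsilon_y(G-x)+K\sum_{y\ne y'}W_{G-x}(y,y').
\]
Call a \emph{lasso} a non-backtracking walk that ends at its first self-intersection. Iterating the last inequality gives
\begin{equation}
\epsilon_x\le K\sum_{\text{lassos }\gamma\text{ from }x}\theta^{|\gamma|}.
\label{lasso}
\end{equation}

\section{Verifying clustering and stability}
\label{app:av}

\subsection{Bounds on a fixed graph}

Let $D_j^G\psi$ be the sum \eqref{D} for a fixed graph $G$, so that $D_j\psi=\E D^G_j\psi$. Pair each $I$ containing $i$ with $I\setminus i$, apply Eq.~\eqref{dec}, and replace $P_i$ by $P$. For every marked vertex $i$ this gives
\begin{equation}
|D^G_j\psi|\le K\|\psi\|_2\Big[\epsilon_i+\sum_{i'\ne i}W(i,i')\Big].
\label{one}
\end{equation}

For $j\ge2$ we can instead apply Eq.~\eqref{dec} to both spins $1$ and $2$. Up to the errors of that equation, the four terms with the same $I'=I\setminus\{1,2\}$ combine into
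\[
\pm\iint\E\,[\psi(\log\mu_{I'})\mid h_1,h_2]\;(P_1-P)(dh_1)\,(P_2-P)(dh_2).
\]
The integral over $h_2$ has its first two derivatives in $h_1$ bounded by $K\|\psi\|_4\,\epsilon_2$. The double integral is therefore at most $K\|\psi\|_4\,\epsilon_1\epsilon_2$ in absolute value.

Now insert Eq.~\eqref{lasso}. A lasso without its last edge is a path with the same vertices, and at most $c$ lassos give the same path. Pairs of lassos that meet are thus covered by Eq.~\eqref{meet}, and
\begin{equation}
|D^G_j\psi|\le K\|\psi\|_4\Big[\sum_{i\ne i'}W(i,i')+\sum_{\gamma,\gamma'}\theta^{|\gamma|+|\gamma'|}\Big],
\label{two}
\end{equation}
where the last sum runs over vertex-disjoint lassos from $1$ and from $2$.

\subsection{Condition (A)}

Dilution only removes paths and lassos, so we count them at $t=1$. The graph is then a uniform pairing of $cN-k$ half-edges, conditioned to be simple. For fixed $k$ the probability of being simple tends to $e^{(1-c^2)/4}$ \cite{Bollobas}, so the conditioning costs a constant factor.

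A prescribed set of $n\le N$ disjoint pairs occurs with probability $\prod_{l=0}^{n-1}(cN-k-1-2l)^{-1}$. The free vertex number $l=0,1,\dots$ of a walk, with its entering and leaving half-edges, can be chosen in at most $c(c-1)(N-l)$ ways. The ratio $c(N-l)/(cN-k-1-2l)$ is at most $1$ for $l>k$, and tends to $1$ for $l\le k$. Each edge in excess of the number of free vertices contributes at most $2/N$. Hence, for $N\ge N_0(k)$, the mean numbers of the following objects with $n$ edges in total are at most
\[
\begin{array}{ll}
K(c-1)^n/N&\quad\text{for paths between two given marked vertices},\\[2pt]
Kn(c-1)^n/N&\quad\text{for lassos from a given marked vertex},\\[2pt]
Kn^3(c-1)^n/N^2&\quad\text{for pairs of disjoint lassos from $1$ and $2$}.
\end{array}
\]
The powers of $n$ count the closing vertices and the division of the length between two lassos. The constant $K$ does not depend on $k$.

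Since $\kappa<1$, Eqs.~\eqref{lasso} and \eqref{one} give $D_1\psi=O(1/N)$, and Eq.~\eqref{two} gives $N|D_2\psi|\le K\|\psi\|_4$ for $N\ge N_0(k)$.

Let now $j\ge3$, and fix integers $n_0$ and $n_1$. Let $\mathcal E$ be the event that two marked vertices are within distance $n_0$ before dilution. By Eq.~\eqref{two}, its complement contributes at most $K\|\psi\|_4\kappa^{n_0}/N+O(N^{-2})$ to $|D_j\psi|$.

The event $\mathcal E$ has probability at most $K(c-1)^{n_0}/N$. On $\mathcal E$, choose a close pair and a third marked vertex $i$. Suppose there is a lasso from $i$, or a path from $i$ to another marked vertex, with fewer than $n_1$ edges. Its union with the short path joining the pair has at least two more edges than unmarked vertices. By Eq.~\eqref{sub} this has probability $O(N^{-2})$, and $D_j^G\psi$ is bounded by Eq.~\eqref{one}. In the remaining case Eq.~\eqref{one} gives $|D^G_j\psi|\le K\|\psi\|_2\kappa^{n_1}$. Altogether,
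\[
\limsup_{N\to\infty}\,\sup_t\,N|D_j\psi|\le K\|\psi\|_4\big[\kappa^{n_0}+(c-1)^{n_0}\kappa^{n_1}\big].
\]
Letting first $n_1\to\infty$ and then $n_0\to\infty$ completes the proof of (A).

\subsection{Condition (B)}

For $L\ge3$, let $G$ be the path formed by the $L-1$ inner vertices of the chain, and mark its two ends. Removing leaves shows that $P_1=P_2=P$, and $W(1,2)=\theta^{L-2}$. Fix $v$ and a derivative $\partial_v^\alpha$ of order between $1$ and $4$, and consider the function
\[
v'\mapsto-\partial^\alpha_v\,\E_{J_1,J_2}\log\sum_{\s,\tau}e^{v(\s)+J_1\s_1\tau_1+J_2\s_2\tau_2+v'(\tau)} .
\]
Its first and second derivatives are bounded uniformly in $v$. By Eq.~\eqref{psiT}, its mean at $v'=\log\mu_{\{1,2\}}$ minus its mean at $v'=\log\mu_\emptyset$ equals $\partial^\alpha_v\psi_L(v)$. Two applications of Eq.~\eqref{dec} give $\|\psi_L\|_4\le K\theta^{L}$. This proves (B), and with it Theorem~\ref{thm2}.\qed

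\end{document}
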